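# Multiple Importance Resampling at the Cost of a Single Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of resampling with the balance heuristic, the standard rule for combining $K$ proposals in multiple importance sampling (MIS) and in Guided Speculative Inference (GSI) with an ensemble of draft models. Computing the weights of $N$ samples takes $N(K-1)$ cross-evaluations, because each sample is scored by every model that did not produce it. We show that, when each sample's drafter is chosen at random, a sample can be selected with exactly the same probabilities using at most $K-1$ expected cross-evaluations *in total*. This holds for every $N$, every ensemble and every target. The constant $K-1$ is optimal, even among methods that only approach the target as $N$ grows. When the sample allocation is fixed in advance, the optimal cost of exact resampling is $K\log K+O(K)$. With a constant number $L$ of parallel rounds and a small constant error, it is $\Theta(K^{1+1/L})$.

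## I. Introduction

A common way to improve a large language model (LLM) at test time is to generate many candidate reasoning steps and keep one. Soft best-of-$N$ (BoN) sampling makes this choice at random, so as to approximate a reward-tilted distribution [1]. GSI lowers the cost by taking the candidates from a small draft model [2]. Rowan and Khisti [3] recently extended GSI to an ensemble of drafters using MIS, so that only the union of the drafters' supports has to cover the target.

Their work exposes a tradeoff that is familiar throughout MIS [4], [5]. Uniform MIS weights are free to compute, but they can fail unless every drafter covers the target. The balance heuristic is robust and minimizes the divergence bound in [3], but it runs every drafter on every sample. When the drafters are specialists, $N$ must itself grow in proportion to $K$, and the cost becomes quadratic in the size of the ensemble. The same difficulty has motivated cheaper substitutes for the balance heuristic in signal processing, statistics and rendering [6]–[10].

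In this work we show that resampling does not require this compromise. We give a three-step procedure that selects from $N$ samples with exactly the balance-heuristic probabilities, at an expected cost no greater than that of computing *one* weight. On average, each drafter scores less than one sample that it did not produce. We also prove lower bounds, summarized in Table I, where $H_K=\sum_{k=1}^K1/k$. The last of them shows that a method which chooses all its cross-evaluations in one batch needs $\Omega(K^2)$ of them, so adaptivity is essential.

**Table I.** Worst-case expected cross-evaluations, uniformly in $N$. Computing the weights takes $N(K-1)$.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Random allocation, exact | $K-1$ | $K-1$ |
| Fixed allocation, exact | $KH_K+K-2$ | $KH_K-K$ |
| $L$ rounds, error $1/40$ | $O(LK^{1+1/L})$ | $\Omega(K^{1+1/L}/L)$ |

## II. Problem Setup and Related Work

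We consider one reasoning step and suppress the conditioning on the prompt and earlier steps. Let $\mathcal X^*$ be the countable set of token sequences, $\pi_b$ the base model and $r:\mathcal X^*\to[0,R]$ the process reward model (PRM). For $\beta>0$, the target is

$$
\pi^*(x)=f(x)/Z,\qquad f(x)=\pi_b(x)e^{\beta r(x)},
$$

where $Z$ is unknown. The drafters are $p_1,\dots,p_K$, with $K\ge2$, and their supports together cover that of $f$. We call $(f,p_1,\dots,p_K)$ an *instance*. Our algorithms use only the fact that $f$ is nonnegative with a finite positive sum, and they apply equally to densities on continuous spaces. Logarithms are natural.

### A. Resampling with the Balance Heuristic

Fix a probability vector $\alpha$ with positive entries, and write

$$
a_j(x)=\alpha_jp_j(x),\qquad \psi(x)=\sum_{j=1}^K a_j(x).
$$

Draft $X_i$ is sampled from drafter $I_i$, independently for $1\le i\le N$. Under *random allocation*, the $I_i$ are iid from $\alpha$. Under *fixed allocation*, they are deterministic and drafter $j$ is used $N\alpha_j$ times. With balance-heuristic weights, these are schemes R3 and N3 of [5]. The latter is the one used in [3].

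In both cases the selected index $S$ should satisfy

$$
\Pr[S=i\mid X_1,\dots,X_N]=\frac{W_i}{\sum_{l=1}^NW_l},\qquad W_i=\frac{f(X_i)}{\psi(X_i)}. \tag{1}
$$

A scheme is *exact* if (1) holds on every instance whenever some weight is positive. If all $f(X_i)$ vanish, our procedures return the first draft without further work. We write $\tilde\pi$ for the law of $X_S$.

Under random allocation, the Jensen argument of [1], recalled in Appendix E, gives

$$
D_{\mathrm{KL}}(\pi^*\Vert\tilde\pi)\le\log\left(1+\frac{\chi^2(\pi^*\Vert\psi)}{N}\right). \tag{2}
$$

Since $\pi^*\le e^{\beta R}\pi_b$, this implies the balance-heuristic bound proved for fixed allocation in [3].

### B. The Cost of a Scheme

Each draft comes with $p_{I_i}(X_i)$ and $f(X_i)$, which single-drafter GSI also needs. A *cross-evaluation* computes $p_j(X_i)$ for some $j\ne I_i$. We let $C$ be the total number of cross-evaluations.

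For lower bounds, a general *scheme* may draw up to $N$ drafts from drafters of its choice, make cross-evaluations, and return one of its drafts. All decisions may be adaptive and randomized. The limit $N$ is arbitrary but does not depend on the instance, and the scheme has no other access to the models.

A scheme is *$\delta$-accurate* if $D_{\mathrm{TV}}(\pi^*,\tilde\pi)\le\delta$ on every instance satisfying

$$
\pi^*(x)\le\sum_{j=1}^Kp_j(x)\quad\text{for all }x. \tag{3}
$$

This is a quantitative form of coverage by the union of the drafters. By (2) and Pinsker's inequality, exact resampling under random allocation is $\delta$-accurate with $\delta\to0$ as $N\to\infty$.

### C. Earlier Approaches to Reducing the Cost

The established remedies change the weights. Partial deterministic mixtures apply the balance heuristic within groups of proposals [6], and related methods use a randomly sampled submixture [7], [8]. Their cost is $N$ times the size of the group. Pairwise MIS and its stochastic variant are cheaper, but they rely on a designated proposal that covers the target [9], [10]. None of these reproduces (1) in general.

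The closest precedent is the self-adjusting coverage algorithm of Karp, Luby and Madras [11], which estimates the size of a union of $K$ sets to relative error $\varepsilon$ with $O(K/\varepsilon^2)$ queries. Bringmann et al. [12] proved this optimal. In our notation it treats the case where all nonzero $a_j(x)$ are equal and $f$ is constant on the union. We borrow its principle that the work spent on a sample can serve as that sample's weight. Lemma 1 below makes this principle exact for arbitrary probabilities.

We also use best-first search over an exponential race, an idea from A* sampling [13]. To our knowledge, no previous method achieves (1) for general proposals with a number of cross-evaluations bounded independently of $N$.

## III. Soft Best-of-N Without Computing the Weights

If $T_1,\dots,T_N$ are independent exponential variables with rates $W_1,\dots,W_N$, the index of the smallest has law (1). We construct these variables so that the smallest can be found while most of them remain unknown.

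Arrange the drafters in a cycle, with indices taken modulo $K$. For each draft, independently sample $U_i$ uniformly from $(0,1)$ and $G_i$ from the gamma density $ge^{-g}$ on $(0,\infty)$. Define the *key* of draft $i$ at depth $0\le d\le K-1$ as

$$
T_i(d)=\frac{G_i}{f(X_i)}\left(U_i\,a_{I_i}(X_i)+\sum_{k=1}^{d}a_{I_i+k}(X_i)\right), \tag{4}
$$

with $T_i(d)=\infty$ if $f(X_i)=0$. The key at depth zero needs no cross-evaluations, and each increase in depth needs one. We propose the following procedure, which we call the *cyclic race*:

1. Sample $N$ drafts under random allocation and set every depth $d_i$ to zero.
2. Find the draft $i$ with the smallest current key $T_i(d_i)$.
3. With probability $1/(K-d_i)$, output $S=i$ and stop. Otherwise increase $d_i$ by one, update the key, and return to step 2.

Finite keys of different drafts are almost surely distinct, so we ignore ties. With a heap, the bookkeeping takes $O(N+C\log N)$ time.

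### A. Theoretical Analysis

The key observation is that a partial sum around the cycle, started at the drafter that generated the sample, is distributed as a uniform fraction of the whole sum.

**Lemma 1.** *Let $I\sim\alpha$ and $X\sim p_I$, and let $U$ be an independent uniform variable on $(0,1)$. Fix a drafter $e$, and let $d\in\{0,\dots,K-1\}$ satisfy $I+d\equiv e\pmod K$. Given $X=x$, the variable*

$$
D=Ua_I(x)+\sum_{k=1}^da_{I+k}(x)
$$

*is uniform on $(0,\psi(x))$.*

*Proof.* Partition $(0,\psi(x))$ into consecutive intervals of lengths $a_e(x),a_{e-1}(x),\dots,a_{e-K+1}(x)$. If $I=j$, the sum over $k$ is the left endpoint of the interval belonging to $j$, so $D$ is uniform on that interval. By Bayes' rule, $\Pr[I=j\mid X=x]=a_j(x)/\psi(x)$, which is proportional to the interval's length. ∎

**Theorem 1.** *For every instance, every $\alpha$ and every $N$, the cyclic race is exact and satisfies*

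$$
\mathbb E[C]\le K-1,\qquad \Pr[C\ge b]\le(1-1/K)^b\quad(b\ge0). \tag{5}
$$

*Moreover, each drafter performs at most $1-1/K$ cross-evaluations in expectation.*

*Proof.* Whatever has happened so far, step 3 stops with probability at least $1/K$. This gives the tail bound, and summing over $b=1,2,\dots$ gives the expectation.

For exactness, toss all the coins of step 3 in advance, and let $J_i$ be the first depth at which the coin of draft $i$ says to stop. The probabilities $1/(K-d)$ make $J_i$ uniform on $\{0,\dots,K-1\}$. Call $T_i=T_i(J_i)$ the *final key*. Keys never decrease, and the race stops when the smallest current key is final. Hence $S=\arg\min_iT_i$.

The endpoint $I_i+J_i \pmod K$ is uniform and independent of $(I_i,X_i,U_i,G_i)$. Conditioning on it and applying Lemma 1 gives $T_i=G_iV_i/W_i$, where $V_i$ is uniform on $(0,1)$ and independent of $(X_i,G_i)$. We now use the classical identity

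$$
\Pr[G_iV_i>t]=\int_t^\infty(1-t/g)\,ge^{-g}\,dg=e^{-t}.
$$

Given the drafts, the $T_i$ are therefore independent exponentials with rates $W_i$, which proves (1).

For the last claim, fix a drafter $j$. Let $\tau_{-i}=\min_{l\ne i}T_l$, and let $T_i^{(j)}$ be the key of draft $i$ at the depth $d$ for which $I_i+d\equiv j-1$. By Lemma 1, $T_i^{(j)}$ has the same law as $T_i$. Drafter $j$ scores draft $i$ only if $T_i^{(j)}<\tau_{-i}$ and the endpoint $I_i+J_i$ is not $j-1$. The endpoint, $T_i^{(j)}$ and $\tau_{-i}$ are independent. The expected number of drafts scored by $j$ is thus at most

$$
(1-1/K)\sum_{i=1}^N\Pr[T_i<\tau_{-i}]\le1-1/K. \qquad ∎
$$

Setting $G_i=1$ leaves the cost bounds unchanged and selects $\arg\min_iV_i/W_i$. This is the Uniform Race rule of Shin, Pang and Jun [14], applied to $\psi$. They show that its total variation error is at most $(1-1/w)^N$ when $\pi^*\le w\psi$, and that this is the minimax error for selecting one of $N$ samples. That guarantee is therefore also available for $K-1$ expected cross-evaluations. In particular, uniform $\alpha$ and $N=\lceil K\log(1/\delta)\rceil$ give a $\delta$-accurate scheme.

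One might hope to save further by abandoning the balance heuristic or by drawing many more drafts. The next result, proved in Appendix B, shows that neither helps as the error tends to zero.

**Theorem 2.** *Let $0<\delta<1$. For every $N$, every $\delta$-accurate scheme has worst-case expected cost at least*

$$
K(1-\sqrt\delta)^2-1.
$$

*Consequently, the bound $K-1$ cannot be lowered for any family of schemes whose worst-case error over (3) tends to zero.*

### B. Fixing the Sample Allocation

Lemma 1 uses the randomness of $I_i$, so the fixed allocation of [3] needs a different procedure. Give each draft an independent standard exponential $E_i$ and an independent uniformly random ordering of the other $K-1$ drafters. Let $A_{i,k}$ be the sum of $a_j(X_i)$ over $I_i$ and the first $k-1$ drafters in that ordering.

Each draft starts at $k=1$ and has key $E_iA_{i,k}/f(X_i)$. Repeatedly take the draft with the smallest key. If it has reached $k=K$, output it, and otherwise increase its $k$ by one. We call this the *lazy race*. It returns $\arg\min_iE_i/W_i$, the very index that the full computation would return with the same exponentials.

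**Theorem 3.** *For every instance and every fixed allocation, the lazy race is exact and satisfies*

$$
\mathbb E[C]\le KH_K+K-2.
$$

*Conversely, let $\eta>0$ and let $N$ be a sufficiently large multiple of $K$. Every exact scheme for the uniform fixed allocation has an instance on which $\mathbb E[C]\ge KH_K-K-\eta$.*

The proof is given in Appendix C. Theorems 1 and 3 show that, for large $N$, randomizing the allocation makes exact resampling cheaper by a factor of $(1+o(1))\log K$.

### C. Limiting the Number of Rounds

LLM evaluations are most efficient in batches, whereas the races above are sequential. An *$L$-round scheme* submits its cross-evaluations in $L$ batches, each of which may depend on the answers to earlier ones.

We batch the cyclic race in the manner of successive halving [15]. Sample the stopping depths $J_i$ in advance, and set $b=K\log(1/\delta)$ and $k_t=\lceil K^{t/L}\rceil$. Initially, all drafts with finite keys are active at depth zero. In round $t=1,\dots,L$, keep only the $\lceil b/k_{t-1}\rceil$ active drafts with the smallest keys, or all of them if there are fewer. Advance each to depth $\min\{J_i,k_t-1\}$. After round $L$, output the active draft with the smallest key.

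**Theorem 4.** *Let $0<\delta<1$. The batched race returns the same index as the cyclic race with probability at least $1-\delta$, and on every run*

$$
C\le LK^{1+1/L}\log(1/\delta)+K.
$$

*Conversely, for $K\ge5$ and every $N$, every $L$-round scheme that is $1/40$-accurate has worst-case expected cost at least*

$$
\frac{(K-1)^{1+1/L}}{192L}.
$$

The proof is in Appendix D. The first part also holds with $G_i=1$, so taking $\delta=1/80$ and $N=\lceil K\log80\rceil$ with uniform $\alpha$ gives a $1/40$-accurate scheme. The two bounds therefore match for each fixed $L$. The case $L=1$ covers every weighting rule that decides which probabilities to compute before seeing any cross-evaluation.

As an illustration, the largest experiment in [3] has $K=3$ and $N=192$, for which computing the weights takes 384 cross-evaluations per step. The lazy race makes the same selection with at most 6.5 on average. Under random allocation, the cyclic race needs at most 2 on average, and a single batch of at most 42 agrees with it with probability at least $0.999$.

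### D. Large Ensembles and Several Outputs

When $K$ is very large, even $K-1$ evaluations may be too many. Fix an integer budget $B\ge0$ and give each draft $B$ *companion* drafters, sampled iid from $\alpha$. Run the cyclic race with $K$ replaced by $B+1$. In (4), replace $a_{I_i}$ by $p_{I_i}$, and $a_{I_i+k}$ by the distribution of the $k$th companion. This resamples with random submixture weights of the kind used in [6]–[8], but costs $B$ evaluations instead of $NB$.

The error depends on how much the drafters differ, which we measure by

$$
\kappa(x)=\frac{\sum_j\alpha_jp_j(x)^2}{\psi(x)^2},\qquad \bar\kappa=\mathbb E_{X\sim\pi^*}[\kappa(X)].
$$

For uniform $\alpha$, the value of $\bar\kappa$ ranges from $1$ for identical drafters to $K$ for drafters with disjoint supports.

**Theorem 5.** *For any finite or countably infinite ensemble, the race with $B$ companions has $\mathbb E[C]\le B$ and*

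$$
D_{\mathrm{KL}}(\pi^*\Vert\tilde\pi)\le\log\left(1+\frac{\chi^2(\pi^*\Vert\psi)}{N}+\frac{\bar\kappa-1}{B+1}\right).
$$

Thus the number of drafts and the number of cross-evaluations control separate error terms. The proof is in Appendix E.

Particle methods and rendering algorithms may also need several resampled outputs, or an unbiased estimate of $Z$. Both come from letting the cyclic race continue, as we show in Appendix F.

**Theorem 6.** *Under random allocation and for $m\ge3$, one can produce indices $S_1,\dots,S_m$ and an estimate $\hat Z$ with $\mathbb E[C]\le2m(K-1)$. Given the drafts, the indices are iid with law (1) and are independent of $\hat Z$. Writing $\chi^2=\chi^2(\pi^*\Vert\psi)$, for every bounded function $h$,*

$$
\mathbb E[\hat Z\,h(X_{S_1})]=\sum_xf(x)h(x),\qquad
\frac{\operatorname{Var}(\hat Z)}{Z^2}=\frac{\chi^2}{N}+\frac{1+\chi^2/N}{m-2}.
$$

Relative root-mean-square error $\varepsilon$ therefore takes $O((\chi^2+K)/\varepsilon^2)$ drafts and cross-evaluations in total. Averaging the weights directly takes order $K\chi^2/\varepsilon^2$. For a union of sets with $\alpha$ proportional to their sizes we have $\chi^2\le K$, and we recover the optimal bound of [11], [12].

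## IV. Conclusion

We have shown that balance-heuristic resampling needs only $K-1$ expected cross-evaluations, however many samples are drawn, and that this constant is optimal. Fixing the allocation raises the cost of exactness by a logarithmic factor, while restricting the scheme to one batch makes the cost quadratic in $K$.

These results count sequence-level evaluations of the drafters. The base model and PRM still score all $N$ drafts, and we have not measured running times, which will depend on batching and hardware. It remains open whether token-level access allows further savings, and whether the logarithm in Theorem 3 is needed when $N$ is comparable to $K$.

## Appendix

### A. An Ideal Experiment for the Lower Bounds

All our lower bounds take $r\equiv0$, so that $f=\pi_b=\pi^*$. We first ensure that the text of a draft reveals nothing about it.

Start with a finite *base instance*. Replace each point by $M\ge N$ copies, dividing its probability under $\pi^*$ and under each $p_j$ equally among them. Name the copies by a uniformly random bijection onto a fixed set of token sequences. This operation preserves (3).

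A draft from drafter $j$ can be generated by sampling a base point from $p_j$, choosing one of its copies uniformly and, if that copy is new, giving it a uniformly random unused name. In the *ideal experiment*, every copy drawn is treated as new. The names are then uninformative, and each draft has a freshly sampled base point.

The two experiments can be coupled to agree unless a copy repeats, which has probability at most $N^2/M$. We may assume that no evaluation is repeated, so $C\le NK$. A scheme with worst-case expected cost $\bar C$ therefore has $\mathbb E[C]\le\bar C+N^3K/M$ in the ideal experiment. If it is $\delta$-accurate and the base instance satisfies (3), the law of its output's base point is within $\delta+N^2/M$ of the base target.

The bounds below do not otherwise depend on $M$. We therefore work in the ideal experiment and omit these two errors, which vanish as $M\to\infty$.

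### B. Proof of Theorem 2

Give each drafter $u$ private points, and add $v$ points shared by all drafters. A shared region is used for a similar purpose in [12]. Let $p_j$ be uniform on its $u+v$ points and $\pi^*$ uniform on all $Ku+v$ points. Then (3) holds. With $q=u/(u+v)$, the target probability of the private points is

$$
\frac{Kq}{1+(K-1)q}.
$$

Every draft has the same values of $f(X_i)$ and $p_{I_i}(X_i)$. Until its first cross-evaluation, a draft is thus private with conditional probability $q$, whatever else has been observed. It follows that the expected number of private drafts that are ever cross-evaluated is at most $q\,\mathbb E[C]$. The probability of returning a private draft that was never cross-evaluated is at most $q$. Accuracy now requires

$$
\frac{Kq}{1+(K-1)q}-\delta\le q(\bar C+1).
$$

This holds for all rational $q\in(0,1)$, and hence for all $q\in(0,1]$ by continuity. Setting $y=(K-1)q$ gives

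$$
\bar C+1\ge K\left(\frac1{1+y}-\frac\delta y\right),\qquad 0<y\le K-1.
$$

If $1-\sqrt\delta\ge1/K$, we may take $y=\sqrt\delta/(1-\sqrt\delta)$, and the right side equals $K(1-\sqrt\delta)^2$. Otherwise the claimed bound is negative and holds trivially. ∎

### C. Proof of Theorem 3

*Upper bound.* Let $T_i=E_i/W_i$, $\tau=\min_iT_i$ and $\tau_{-i}=\min_{l\ne i}T_l$. The keys of draft $i$ increase to $T_i$, so the lazy race returns the minimizer of $T_i$ and is exact.

For $s\in[0,\infty]$, let $c_i(s)$ count the indices $1\le k\le K-1$ for which the key $E_iA_{i,k}/f(X_i)$ is finite and at most $s$. The smallest current key never exceeds $\tau$, so

$$
C\le\sum_ic_i(\tau)\le\sum_ic_i(\tau_{-i}).
$$

Let $T_i'$ be a copy of $T_i$ that is independent of everything else. Then

$$
c_i(\tau_{-i})\le c_i(\min\{\tau_{-i},T_i'\})+(K-1)\mathbf 1\{T_i'<\tau_{-i}\}.
$$

The minimum has the law of $\tau$ and is independent of the function $c_i$. Also, $\sum_i\Pr[T_i'<\tau_{-i}]=\sum_i\Pr[T_i<\tau_{-i}]\le1$. Writing $\nu(s)=\sum_i\mathbb E[c_i(s)]$, we obtain

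$$
\mathbb E[C]\le\mathbb E[\nu(\tau)]+K-1. \tag{A1}
$$

For a set $A$ of drafters, write $a_A=\sum_{j\in A}a_j$. Define $\phi_c(y)=y(1-e^{-c/y})$ for $y>0$, and $\phi_c(0)=0$. This function is nondecreasing in $y$, because it equals $\int_0^ce^{-t/y}dt$.

The expected number of drafts that come from drafter $j$ and equal $x$ is $Na_j(x)$. The first $k$ drafters used for such a draft form a uniformly random $k$-set containing $j$. Summing first over $j\in A$ gives, for finite $s$,

$$
\begin{aligned}
\nu(s)&=N\sum_x\sum_{k=1}^{K-1}\binom{K-1}{k-1}^{-1}\sum_{|A|=k}\phi_{sf(x)}(a_A(x))\\
&\le\sum_{k=1}^{K-1}\frac Kk\cdot N\sum_x\phi_{sf(x)}(\psi(x))\\
&=KH_{K-1}\Lambda(s),
\end{aligned}
$$

where $\Lambda(s)=\sum_i\Pr[T_i\le s]$. The inequality extends to $s=\infty$ if we define $\Lambda(\infty)$ as a limit.

The function $\Lambda$ is continuous with $\Lambda(0)=0$, and independence gives $\Pr[\tau>s]\le e^{-\Lambda(s)}$. Therefore

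$$
\mathbb E[\Lambda(\tau)]=\int_0^\infty\Pr[\tau>s]\,d\Lambda(s)\le1.
$$

Substituting into (A1) yields $\mathbb E[C]\le KH_{K-1}+K-1=KH_K+K-2$.

*Lower bound.* Fix $0<\rho<1$. The base points are the permutations $\sigma$ of $\{1,\dots,K\}$, the target is uniform, and $p_j(\sigma)\propto\rho^{\sigma(j)-1}$. By symmetry, the normalizing constant is the same for all $j$ and $\psi$ is uniform. All weights are thus equal.

Say that draft $i$, with base point $\sigma$, has *rank* $k=\sigma(I_i)$. Rank $k$ has probability at least $(1-\rho)\rho^{k-1}$. Exactly $k-1$ drafters give such a draft a higher probability than its own drafter does. Call a cross-evaluation under one of them a *hit*.

We first show that exactness forces hits. Fix the names and base points of all the drafts. This outcome has positive probability in some named instance, in which the drafts are distinct and draft $i$ must be selected with probability $1/N$.

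Modify that instance by setting $p_j(X_i)=0$ for the $k-1$ higher drafters, and move the removed mass to a new sequence on which $f=0$. The same drafts still have positive probability, and the scheme's initial information is unchanged. The weight $W_i$ grows by a factor of at least $g_k=\rho^{1-k}$, while the other weights stay the same. Runs of the scheme on the two instances, with the same coins, agree until a hit on draft $i$. Exactness on both instances therefore implies, after averaging over the drafts,

$$
\Pr[\text{hit on }i\mid\text{rank }k]\ge\frac{g_k}{g_k+N-1}-\frac1N. \tag{A2}
$$

We next bound the cost of a hit. Condition on rank $k\ge2$, and let $C_i$ count the cross-evaluations of draft $i$. After $d$ misses and no hits, the higher drafters form a uniformly random subset of the $K-1-d$ untested ones. The next evaluation is thus a hit with probability $(k-1)/(K-1-d)$.

Let $Y$ be the number of evaluations of draft $i$ so far, counted up to and including the first hit, plus $(K-d)/k$ if there has been no hit. This is a bounded martingale starting at $K/k$, since

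$$
1+\left(1-\frac{k-1}{K-1-d}\right)\frac{K-d-1}{k}=\frac{K-d}{k}.
$$

At termination, $Y\le C_i+(K/k)\mathbf 1\{\text{no hit on }i\}$. Hence

$$
\mathbb E[C_i\mid\text{rank }k]\ge\frac Kk\Pr[\text{hit on }i\mid\text{rank }k]. \tag{A3}
$$

Combining (A2) and (A3) and summing over the drafts gives

$$
\mathbb E[C]\ge(1-\rho)\sum_{k=2}^K\rho^{k-1}\frac Kk\left(\frac{Ng_k}{g_k+N-1}-1\right).
$$

As $N\to\infty$, the right side tends to

$$
(1-\rho)\sum_{k=2}^K\frac Kk(1-\rho^{k-1})\ge(1-\rho)^2K(H_K-1).
$$

Choosing $\rho$ small, then $N$ large, and finally $M$ large proves the claim. ∎

### D. Proof of Theorem 4

*Upper bound.* Since $k_t-k_{t-1}\le k_t-1<K^{t/L}\le K^{1/L}k_{t-1}$, round $t$ uses at most

$$
\left(\frac b{k_{t-1}}+1\right)(k_t-k_{t-1})\le bK^{1/L}+k_t-k_{t-1}
$$

cross-evaluations. Summing over $t$ gives the stated cost.

Run the cyclic race with the same randomness. Let $S$ be its winner and $\tau$ the winner's final key. After round $L$ all active keys are final, so the batched race returns $S$ unless it discards $S$.

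Suppose it discards $S$ in round $t$. Then $\lceil b/k_{t-1}\rceil$ other drafts have current keys below $\tau$. These keys cannot be final, so the drafts are at depth $k_{t-1}-1$. The cyclic race must raise each of their keys above $\tau$ before it stops, so it gives each of them at least $k_{t-1}$ cross-evaluations. Its total cost is then at least $b$. By (5), this has probability at most $e^{-b/K}=\delta$.

*Lower bound.* Put $D=(K-1)/4\ge1$ and $d_t=D^{t/L}$ for $0\le t\le L$. The base target is uniform, and its points are divided into classes. Class $c$ has a target mass $\theta_c$ and a multiplicity $n_c$:

- The *single* class has mass $1/4$ and multiplicity $1$.
- The *double* class has mass $1/4$ and multiplicity $2$.
- For $1\le t\le L$, class $t$ has mass $1/(2L)$ and multiplicity $n_t=1+\lfloor(K-1)/(2d_{t-1})\rfloor$.

Assign the points of class $c$ in equal numbers to the $n_c$-subsets of the drafters, and let $p_j$ be uniform on the points whose subset contains $j$. All proportions are rational, so a finite instance of this form exists. It satisfies (3), and by symmetry all drafters have supports of the same size.

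A draft belongs to class $c$ with probability proportional to $\theta_cn_c$, and the other $n_c-1$ drafters that cover it form a uniformly random subset. Its initial information does not depend on its class. Given class $c$, any $d$ specified cross-evaluations all return zero with probability at least $1-d(n_c-1)/(K-1)$. For a single, they always return zero.

Let $A$ be an event determined by the scheme's coins and observations at some stage. Suppose that on $A$, draft $i$ has had at most $d$ cross-evaluations by that stage, all returning zero. For fixed coins, the probability of a transcript factors over the drafts. Comparing the factors for draft $i$ and summing over transcripts gives

$$
\Pr[A,\ i\text{ in class }c]\ge4\theta_cn_c\left(1-\frac{d(n_c-1)}{K-1}\right)\Pr[A,\ i\text{ single}]. \tag{A4}
$$

Let $s$ be the probability that the output is a single with fewer than $D$ cross-evaluations. Applying (A4) to the double class and summing over $i$ shows that the output is a double with probability at least $3s/2$. Accuracy forces $3s/2\le1/4+1/40$. The output is therefore a single with at least $D$ cross-evaluations with probability at least

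$$
\frac14-\frac1{40}-\frac23\left(\frac14+\frac1{40}\right)=\frac1{24}. \tag{A5}
$$

Let $A_{i,t}$ be the event that draft $i$ has fewer than $d_{t-1}$ cross-evaluations before round $t$, all returning zero, and that the batch for round $t$ brings its total to at least $d_t$. This event is determined before the answers to round $t$ arrive.

If a single ends with at least $D=d_L$ evaluations, consider the first round $t\ge1$ after which it has at least $d_t$. Then $A_{i,t}$ occurs. By (A5),

$$
\sum_{i,t}\Pr[A_{i,t},\ i\text{ single}]\ge\frac1{24}.
$$

Since $d_{t-1}(n_t-1)\le(K-1)/2$, inequality (A4) gives

$$
\Pr[A_{i,t},\ i\text{ in class }t]\ge\frac{n_t}{L}\Pr[A_{i,t},\ i\text{ single}].
$$

For fixed $i$, the events on the left are disjoint in $t$, and the $t$th event forces at least $d_t$ evaluations of draft $i$. Finally, $n_td_t\ge(K-1)D^{1/L}/2$. Therefore

$$
\mathbb E[C]\ge\sum_{i,t}\frac{n_td_t}{L}\Pr[A_{i,t},\ i\text{ single}]
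\ge\frac{(K-1)D^{1/L}}{48L}\ge\frac{(K-1)^{1+1/L}}{192L}. \qquad ∎
$$

### E. Proof of Theorem 5

Let $z=(z_1,\dots,z_{B+1})$ be a list of drafters, and put $\mu(z)=\prod_l\alpha_{z_l}$. Consider an instance on pairs $(z,x)$ with unnormalized target $\mu(z)f(x)$, with $B+1$ drafters $\mu(z)p_{z_l}(x)$, and with uniform random allocation.

In this instance, the entries of $z$ that cyclically follow the generating position are iid from $\alpha$, independently of the generating drafter and of $x$. The factor $\mu(z)$ cancels in (4). The cyclic race is thus the race with $B$ companions, up to a common scaling of the keys.

The proof of Theorem 1 does not use coverage, so it applies to this instance. It gives $\mathbb E[C]\le B$ and shows that the race resamples exactly with weights

$$
W=\frac{f(x)}{\psi_z(x)},\qquad\psi_z(x)=\frac1{B+1}\sum_{l=1}^{B+1}p_{z_l}(x).
$$

Each extended draft has law $\mu(z)\psi_z(x)$, so $\mathbb E[W]\le Z$. Fix $x$ with $f(x)>0$. Using symmetry among the drafts and then Jensen's inequality, as in [1],

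$$
\begin{aligned}
\tilde\pi(x)&=N\sum_{z:\psi_z(x)>0}\mu(z)\psi_z(x)\,\mathbb E\left[\frac{f(x)/\psi_z(x)}{f(x)/\psi_z(x)+\sum_{i=2}^NW_i}\right]\\
&\ge\pi^*(x)\,\mathbb E_{z\sim\mu}\left[\frac{N\psi_z(x)}{\pi^*(x)+(N-1)\psi_z(x)}\right].
\end{aligned}
$$

We now suppress the argument $x$. Since $\psi_z$ is an average of iid terms,

$$
\mathbb E[\psi_z]=\psi,\qquad\mathbb E[\psi_z^2]=\psi^2\left(1+\frac{\kappa-1}{B+1}\right).
$$

The Cauchy–Schwarz inequality gives

$$
\mathbb E\left[\frac{\psi_z}{\pi^*+(N-1)\psi_z}\right]\ge\frac{\psi^2}{\pi^*\psi+(N-1)\mathbb E[\psi_z^2]}.
$$

Combining these relations and using $\kappa\ge1$, we find

$$
\frac{\pi^*}{\tilde\pi}\le1+\frac{\pi^*/\psi-1}{N}+\frac{\kappa-1}{B+1}.
$$

The theorem follows from $D_{\mathrm{KL}}(\pi^*\Vert\tilde\pi)\le\log\mathbb E_{\pi^*}[\pi^*/\tilde\pi]$. The same calculation with $\psi$ in place of $\psi_z$ gives (2). ∎

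### F. Proof of Theorem 6

Continue the cyclic race until it has made $m$ outputs, and record the key at which each output occurs. When a draft is output for the first time, complete its cross-evaluations, so that $W_i$ is known. After every output of draft $i$, add an independent exponential of rate $W_i$ to its key. Whenever a previously output draft has the smallest key, output it again without tossing a coin.

At most $m$ coins result in an output, and each coin does so with conditional probability at least $1/K$. The remaining coins cost at most $m(K-1)$ cross-evaluations in expectation. Completing the weights costs at most a further $m(K-1)$.

By the proof of Theorem 1, the first output keys $T_i$ are independent exponentials of rates $W_i$, given the drafts. The successive output keys of the different drafts therefore form independent Poisson processes. Each current key is a lower bound on that draft's next output key, so the procedure lists the first $m$ points of their superposition in increasing order.

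Let $\lambda=\sum_iW_i$. Given the drafts, the labels $S_1,\dots,S_m$ of these points are iid with law (1). They are independent of the $m$th point $\tau_m$, which has the gamma distribution with shape $m$ and rate $\lambda$. Set

$$
\hat Z=\frac{m-1}{N\tau_m},
$$

with $\hat Z=0$ if $\lambda=0$. The inverse moments of the gamma distribution give

$$
\mathbb E[\hat Z\mid X_1,\dots,X_N]=\frac\lambda N,\qquad
\mathbb E[\hat Z^2\mid X_1,\dots,X_N]=\frac{m-1}{m-2}\left(\frac\lambda N\right)^2.
$$

By conditional independence,

$$
\mathbb E[\hat Z\,h(X_{S_1})]=\frac1N\sum_{i=1}^N\mathbb E[W_ih(X_i)]=\sum_xf(x)h(x).
$$

In particular, $\mathbb E[\hat Z]=Z$. The variance formula follows from $\mathbb E[(\lambda/N)^2]=Z^2(1+\chi^2/N)$. ∎
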